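# Lower Bounds on the Number of Exceptions Between Unambiguous Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowen characterized the families of languages that keep their telltale sets when finitely many arbitrary strings are added. We ask how far "finitely many" can be relaxed when the rules are context-free. Our main results are lower bounds on the number of strings on which two unambiguous context-free grammars disagree, with no inclusion assumed between their languages. If they disagree infinitely often, the number of disagreements up to length $n$ is not $o(n)$. If they disagree finitely often, a disagreement of length $m$ forces at least $2^{m/(3\cdot 8^s)-1}$ disagreements of that length, where $s$ is their total number of nonterminals in Chomsky normal form. Consequently, under a known budget of $o(n)$ added strings, an indexed family of unambiguous context-free languages can be identified up to a finite difference from positive data exactly when it satisfies a budgeted form of Rowen's MF Distinctness. This criterion fails for linear budgets, already for regular languages. It fails for every unbounded budget once strings may have two parse trees.

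**Keywords:** identifiability in the limit, exceptions, unambiguous grammars, algebraic series, lower bounds

## 1. Introduction

Finite differences between languages have a long history in identification in the limit (Gold, 1967). Osherson and Weinstein (1982) and Case and Lynes (1982) allow them between the target and the learner's final guess. In *Learnability of Grammars with Arbitrary Finite Exceptions*, Rowen instead allows them between the target and its underlying rule. His Theorem 14 states that a family has telltale sets after arbitrary finite augmentation exactly when it is MF Distinct and FD Nested. His learning strategy begins by locating the rule up to a finite difference.

That work leaves open whether the exceptions need to be finite. A learner might hope to locate the rule despite an infinite but slowly growing set of them. This depends on how *few* strings can separate two rules. For regular languages, the pumping lemma shows that an infinite difference has linearly many strings. For nested unambiguous context-free languages, the same follows from their algebraic generating functions (Chomsky and Schützenberger, 1963). The strongest quantitative results we know of in this direction are those of Balaji et al. (2023), who use singly exponential degree bounds to decide whether two such generating functions differ in finitely many coefficients.

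Generating functions, however, do not see word order. If one grammar has "attorney general" where another has "general attorney," the two exceptions cancel in every count of words. Nor is the symmetric difference of two unambiguous languages context-free in general, so the pumping lemma is unavailable. Even deciding whether it is empty is, to our knowledge, open, though Sénizergues (2001) settled the deterministic case.

This article proves lower bounds that survive such cancellation. The main ones are Theorems 11 and 15. Theorem 11 shows that the disagreements between two unambiguous grammars either occur at lengths with bounded gaps, or are exponentially numerous at every length where they occur. Theorem 15 gives an explicit, nearly linear lower bound on the number of disagreements up to the length of any given one. Theorem 16 applies these bounds to learning with sublinearly many exceptions. Examples 1 and 3 show that neither unambiguity nor sublinearity can be dropped.

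Our starting point comes from Arvind et al. (2017), who test sparse noncommutative polynomials for zero by marking logarithmically many positions to isolate one string. The new step is to show that, even in a recursive grammar, each mark raises the relevant degree bound by only an additive constant. Applying general degree bounds to the marked grammar would instead lose a factor exponential in the number of marks.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet. We disregard the empty string $\varepsilon$ as a member of languages, and write $X^{\le n}$ for the strings in $X$ of length at most $n$. Logarithms are base 2. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise.

An *indexed family* is a sequence $L_1,L_2,\dots$ of nonempty languages for which $w\in L_i$ is decidable from $w$ and $i$. A *text* for a language is an infinite sequence whose entries are exactly its strings. Following Rowen, $L$ and $L'$ are *finitely distinct* if $L\triangle L'$ is finite, and the classes of this relation form a family's *FD Decomposition*. A family is *MF Distinct* if, for any two members, $L-L'$ is finite exactly when $L'-L$ is. Of his second condition, FD Nesting, we need only that every finite family satisfies it.

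A *weighted grammar* has rules $A\to a$ and $A\to A'A''$, each with a complex weight. The weight of a parse tree is the product of the weights of its rules, and the weight of a string is the sum over its parse trees. An unambiguous grammar in Chomsky normal form, with every rule weighted 1, gives weight 1 to the strings of its language and 0 to all others.

Throughout Section 4, we fix two weighted grammars with disjoint nonterminals, $s$ in total. Let $N(w)\in\mathbb C^s$ list the weights of $w$ from each nonterminal. Then $N(\varepsilon)=0$ and

$$N(w)=\sum_{a\in\Sigma}[w=a]\,b_a+\sum_{w=uv}B(N(u),N(v)),\tag{1}$$

where the vectors $b_a$ record the terminal rules and the bilinear map $B$ records the binary rules. Let $\delta(w)$ be the difference between the entries of $N(w)$ at the two start symbols, and put

$$D=\{w\mid\delta(w)\neq0\},\qquad k_m=|D\cap\Sigma^m|.$$

For unambiguous grammars, $D$ is the symmetric difference of the two languages.

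The *order* of a nonzero power series is the least total degree of a monomial occurring in it. We need two standard facts about algebraic series.

**Lemma 1** *Let $x$ be a tuple of variables. Suppose $\phi_1,\dots,\phi_r\in\mathbb C[[x]]$ satisfy $r$ polynomial equations in $(x,\phi)$ of total degrees at most $e_1,\dots,e_r$, whose Jacobian with respect to $\phi$ is invertible at $(0,\phi(0))$. Then each $\phi_i$ is a root of a nonzero polynomial in $\mathbb C[x,T]$ of total degree at most $e_1\cdots e_r$. If $\phi_i\ne0$, its order is at most $e_1\cdots e_r$.*

**Proof** Let $x$ have $n$ variables. The polynomials vanishing on $(x,\phi)$ define an irreducible variety $Z$ of dimension at least $n$ through $(0,\phi(0))$. At that point the solution set of the equations is smooth of dimension $n$, so $Z$ is one of its components. By Bézout's inequality, $Z$ has degree at most $e_1\cdots e_r$, and linear projection does not increase degree (Heintz, 1983). The closure of the projection of $Z$ onto $(x,\phi_i)$ is a hypersurface, which gives the polynomial.

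If $\phi_i\ne0$, divide this polynomial by a power of $T$ so that its constant coefficient $q_0(x)$ is nonzero. Then $\phi_i$ divides $q_0$ in $\mathbb C[[x]]$, which bounds its order. ■

**Lemma 2** *Let $K$ be a field of characteristic zero, and let $f\in K[[z]]$ be algebraic over $K(z)$ but not a polynomial. Then there is an $r$ such that no $r$ consecutive coefficients of $f$ vanish.*

**Proof** The coefficients satisfy a recurrence $p_t(n)f_{n+t}+\dots+p_0(n)f_n=0$, where the $p_i$ are polynomials and $p_t\ne0$ (Stanley, 1999, Section 6.4). Beyond the last integer root of $p_t$, a run of $t$ zeros would force all later coefficients to vanish. ■

## 3. Formalizing Thin Exceptions

We first need a way to say that a possibly infinite set of exceptions is small.

**Definition 3 (Budget)** *A budget is a computable nondecreasing function $g$ from the positive integers to the positive integers. A set $E$ is $g$-thin if there is an integer $c$ with $|E^{\le n}|\le c\,g(n)$ for all $n$.*

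For a bounded budget, the thin sets are the finite ones. For an unbounded budget there are uncountably many, so a learner cannot in general name the exceptions. We ask it to find the correct class of the FD Decomposition. If no two members of the family are finitely distinct, this means finding the rule exactly.

**Definition 4 (Recoverable)** *An indexed family $\mathcal L$ is $g$-recoverable if there is a computable learner with the following property. For every $L\in\mathcal L$, every $g$-thin $E$, and every text for $L\cup E$, it converges to an index $i$ such that $L_i$ is finitely distinct from $L$.*

The natural candidate for a criterion replaces "finite" by "thin" in MF Distinctness.

**Definition 5 ($g$-MF Distinct)** *A family is $g$-MF Distinct if, for any two members, $L-L'$ is $g$-thin exactly when $L'-L$ is.*

For arbitrary languages, recovery requires something stronger. The proof combines Gold's identification by enumeration with the locking sequences of Blum and Blum (1975).

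**Lemma 6** *An indexed family is $g$-recoverable if and only if, for any two members, $L\triangle L'$ is finite whenever $L-L'$ is $g$-thin.*

**Proof** Suppose the condition holds, and enumerate all pairs $(i,c)$ of positive integers. Having seen a finite set $S$, the learner outputs $i$ from the first pair such that $|(S-L_i)^{\le n}|\le c\,g(n)$ for all $n$. This is decidable because $S$ is finite and $g$ is nondecreasing. A rejected pair stays rejected, and on a text for $L\cup E$ some pair is never rejected. The learner therefore converges to an $i$ for which $(L\cup E)-L_i$ is $g$-thin. Then $L-L_i$ is $g$-thin, so $L\triangle L_i$ is finite.

Conversely, suppose a learner recovers the family and $L-L'$ is $g$-thin. Then $X=L\cup L'$ is a thin augmentation of $L'$. Since the learner converges on every text for $X$, there is a finite sequence $\sigma$ from $X$ after which no further strings of $X$ change its guess. That guess is finitely distinct from $L'$. Continuing $\sigma$ with a text for $L$ gives a text for a finite augmentation of $L$, so the same guess is finitely distinct from $L$. Hence $L\triangle L'$ is finite. ■

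The two conditions can differ only if some symmetric difference is both infinite and thin. A little ambiguity is enough to arrange this.

**Example 1 (The History Family)** Let $g$ be an unbounded budget. Choose a computable sequence $n_1<n_2<\cdots$ with $g(n_i)\ge i$, and a deterministic Turing machine accepting exactly the unary inputs of these lengths. Let $V\subseteq\Gamma^*$ be the set of its accepting computation histories, with alternate configurations reversed. There is one history per accepted input, and it is at least as long as that input. Thus $V$ is infinite and $|V^{\le n}|\le g(n)$.

By the construction of Hartmanis (1967), $V=V_1\cap V_2$ for deterministic context-free languages $V_1$ and $V_2$. Taking complements in $\Gamma^*$, let

$$L=0\,\Gamma^*\cup1\,\overline V,\qquad L'=0\,\overline V\cup1\,\Gamma^*.$$

Since $\overline V=\overline{V_1}\cup\overline{V_2}$, both languages have grammars with at most two parse trees per string. We have $L-L'=0V$ and $L'-L=1V$. So $\{L,L'\}$ meets both of Rowen's conditions and is $g$-MF Distinct. By Lemma 6, it is not $g$-recoverable.

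The same construction can be applied to a machine that accepts at most one input. Then $L\triangle L'$ has at most two strings. No computable function of the grammars bounds their length, since such a bound would decide the halting problem.

The next section shows that unambiguous grammars can do neither of these things.

## 4. Marked Series and Lower Bounds

We refine the usual generating function by recording the positions of a few selected letters. A small number of these marks prevents cancellation, and each mark makes the series only slightly more complicated.

### 4.1. Marked Series

**Definition 7 (Marked Series)** *For a string $c=c_1\cdots c_d$ with $d\ge1$, let*

$$F_c(x_0,\dots,x_d)=\sum_{u_0,\dots,u_d\in\Sigma^*}\delta(u_0c_1u_1\cdots c_du_d)\;x_0^{|u_0|}\cdots x_d^{|u_d|}.$$

The variables commute. Each coefficient sums $\delta$ over the strings of one length that carry $c_1,\dots,c_d$ at prescribed positions. In particular, if $F_c$ has a monomial of total degree $n$, then $k_{n+d}>0$. The following converse is the isolation argument of Arvind et al. (2017).

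**Lemma 8** *If $k_m>0$, there is a string $c$ of length $d$, with $1\le d\le1+\log k_m$, such that $F_c$ has a monomial of total degree $m-d$.*

**Proof** Start with $D\cap\Sigma^m$. While two or more strings remain, choose a position where they disagree and the least frequent letter occurring there. Keep only the strings with that letter in that position. Each step uses a new position and keeps at most half of the strings. After at most $\log k_m$ steps, a single string $w$ remains. If no step was needed, choose the first position of $w$.

Let $c$ list the letters of $w$ at the chosen positions, from left to right. The coefficient of $F_c$ for these positions and length $m$ is $\delta(w)\ne0$. ■

Now fix $c$. For $0\le i\le j\le d$, define the vector of series

$$Y_{ij}=\sum_{u_i,\dots,u_j\in\Sigma^*}N(u_ic_{i+1}u_{i+1}\cdots c_ju_j)\;x_i^{|u_i|}\cdots x_j^{|u_j|}.$$

Then $F_c$ is the difference of two entries of $Y_{0d}$. Also $Y_{ii}=y(x_i)$, where $y(x)=\sum_wN(w)x^{|w|}$. Writing $b=\sum_ab_a$, Equation (1) gives

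$$y(x)=x\,b+B(y(x),y(x)),\qquad y(0)=0.\tag{2}$$

Let $M(x,x')$ be the $s\times s$ matrix of the linear map

$$v\mapsto v-B(y(x),v)-B(v,y(x')).$$

Since $M(0,0)$ is the identity, $M$ is invertible over $\mathbb C[[x,x']]$. This one matrix governs all marked series, whatever the number of marks.

**Lemma 9** *For $i<j$,*

$$Y_{ij}=M(x_i,x_j)^{-1}\Big([j=i+1]\,b_{c_j}+\sum_{i<l<j}B(Y_{il},Y_{lj})\Big).$$

**Proof** Substitute (1) into the definition of $Y_{ij}$. The string $u_ic_{i+1}\cdots c_ju_j$ is a single letter only if $j=i+1$ and both blocks $u_i,u_j$ are empty. Every cut of the string into two parts falls in exactly one block $u_l$, possibly at an end of that block. Hence

$$Y_{ij}=[j=i+1]\,b_{c_j}+\sum_{l=i}^{j}B(Y_{il},Y_{lj}).$$

Moving the terms with $l=i$ and $l=j$ to the left gives $M(x_i,x_j)Y_{ij}$ there. ■

### 4.2. Bounded Gaps or Exponentially Many Exceptions

The recursion in Lemma 9 applies $M^{-1}$ only $2d-1$ times in any one term. We turn this into a degree bound that is linear in $d$.

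**Lemma 10** *The series $F_c$ is algebraic over $K=\mathbb C(x_0,\dots,x_d)$. If it is a nonzero polynomial, its total degree is at most $(2d-1)8^s$.*

**Proof** Put $C=8^s$, and let $v$ be a column of $M(x,x')^{-1}$. The $3s$ entries of $y(x)$, $y(x')$ and $v$ satisfy $3s$ equations of degree at most 2: two copies of (2), and the statement that $M(x,x')v$ is a given unit vector. At $x=x'=0$, their Jacobian is block triangular with identity blocks on the diagonal. By Lemma 1, every entry of $M(x,x')^{-1}$ is a root of a nonzero polynomial of total degree at most $C$.

The entries of the matrices $M(x_i,x_j)^{-1}$ with $i<j$ therefore generate a finite extension $K'$ of $K$. By Lemma 9, $K'$ contains the entries of every $Y_{ij}$ with $i<j$, and so contains $F_c$.

On $K$, define $\deg(p/q)=\deg p-\deg q$ using total degree, with $\deg0=-\infty$. The negative of this function is a valuation, and valuations extend to finite field extensions (Lang, 2002, Chapter XII). So $\deg$ extends to a function $K'\to\mathbb Q\cup\{-\infty\}$ with

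$$\deg(\phi\psi)=\deg\phi+\deg\psi,\qquad\deg(\phi+\psi)\le\max(\deg\phi,\deg\psi).$$

Let $\phi$ be an entry of $M(x_i,x_j)^{-1}$. Write $q_r\phi^r+\dots+q_0=0$, where the $q_t$ are polynomials of degree at most $C$ and $q_r\ne0$. If $\deg\phi>C$, then for every $t<r$,

$$\deg(q_t\phi^t)\le C+(r-1)\deg\phi<r\deg\phi\le\deg(q_r\phi^r),$$

so the sum cannot vanish. Hence $\deg\phi\le C$.

We claim that every entry of $Y_{ij}$ has degree at most $(2(j-i)-1)C$. For $j=i+1$, this is immediate from Lemma 9. For larger $j-i$, the same lemma and induction give the bound

$$C+(2(l-i)-1)C+(2(j-l)-1)C=(2(j-i)-1)C.$$

Thus $\deg F_c\le(2d-1)C$. On polynomials, $\deg$ is the ordinary total degree. ■

These lemmas yield the first main result.

**Theorem 11** *For any two weighted grammars with $s$ nonterminals in total, at least one of the following holds.*

*(a) There is an $r$ such that every $r$ consecutive lengths include an $m$ with $k_m>0$.*

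*(b) For every $m$ with $k_m>0$, we have $k_m\ge2^{\,m/(3\cdot8^s)-1}$.*

**Proof** Suppose some $F_c$ is not a polynomial. By Lemma 10, the series $f(z)=F_c(zx_0,\dots,zx_d)\in K[[z]]$ is algebraic over $K(z)$. Its coefficient of $z^n$ is the homogeneous part of $F_c$ of degree $n$, so $f$ is not a polynomial. Whenever that coefficient is nonzero, $k_{n+d}>0$. Lemma 2 now gives (a).

Otherwise every $F_c$ is a polynomial. Given $m$ with $k_m>0$, choose $c$ by Lemma 8. Lemma 10 gives $m-d\le(2d-1)8^s$. Hence

$$m\le3\cdot8^sd\le3\cdot8^s(1+\log k_m),$$

which is (b). ■

**Corollary 12** *Let $L$ and $L'$ have unambiguous grammars in Chomsky normal form with $s$ nonterminals in total.*

1. *If $L\triangle L'$ has exactly $k$ strings, where $1\le k<\infty$, then each has length at most $3\cdot8^s(1+\log k)$.*
2. *If $L\triangle L'$ is infinite and has at most $2^{o(m)}$ strings of length $m$, then $|(L\triangle L')^{\le n}|=\Omega(n)$.*
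3. *If $|(L\triangle L')^{\le n}|=o(n)$, then $L$ and $L'$ are finitely distinct.*

**Proof** In the first case (a) fails, so (b) holds. In the second case (b) fails, so (a) holds. The third statement follows from the second. ■

### 4.3. An Explicit Bound at Every Exception

Theorem 11 does not say how large the gaps in (a) can be. We now give a fully explicit bound, valid whether $D$ is finite or infinite, at the cost of a squared logarithm. It uses orders in place of degrees.

Keep $c$ fixed. Let $V_e\subseteq\mathbb C[[x]]$ be the space of polynomials of total degree at most $e$ in $x$ and the entries of $y(x)$. Let $U_e$ be the span of the products $\phi_0(x_0)\cdots\phi_d(x_d)$ with every $\phi_p\in V_e$. Note that $U_eU_{e'}\subseteq U_{e+e'}$.

**Lemma 13** *For $e\ge1$, every nonzero element of $U_e$ has order at most $(d+1)e\,2^s$.*

**Proof** Given a nonzero $\phi\in V_e$, add its defining equation to the system (2). By Lemma 1, $\phi$ has order at most $e2^s$.

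By Gaussian elimination, $V_e$ has a basis whose elements have distinct orders. The products of basis elements span $U_e$. The lowest homogeneous part of each such product is a single monomial, of degree at most $(d+1)e2^s$, and different products have different lowest monomials. In a nontrivial linear combination, the lowest monomial of a product of least order therefore cannot cancel. ■

Define

$$\theta=\sum_{p=0}^dx_p\frac{\partial}{\partial x_p},\qquad\Pi=\prod_{0\le p\le q\le d}\det M(x_p,x_q),\qquad h=s(d+1).$$

The operator $\theta$ multiplies the homogeneous part of degree $n$ by $n$. The series $\Pi$ has constant term 1.

**Lemma 14** *Both $\Pi$ and $\Pi F_c$ lie in $U_h$. If $A\in U_e$, then $\Pi\cdot\theta A\in U_{e+h}$.*

**Proof** The determinant of $M(x_p,x_q)$ has degree at most $s$ in the entries of $y(x_p)$ and $y(x_q)$. The entries of its adjugate have degree at most $s-1$. Each index occurs in $d+1$ factors of $\Pi$, so $\Pi\in U_h$.

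Unfolding Lemma 9 writes $F_c$ as a linear combination of products of entries of the matrices $M(x_p,x_q)^{-1}$ with $p<q$. Each pair $(p,q)$ occurs at most once in a product. This follows by induction, since for $i<l<j$ the pairs inside $[i,l]$, the pairs inside $[l,j]$, and the pair $(i,j)$ are all different. Multiplying such a product by $\Pi$ replaces some factors of $\Pi$ by adjugate entries. Hence $\Pi F_c\in U_h$.

Differentiating (2) gives $M(x,x)\,y'(x)=b$, so the entries of $\det M(x,x)\cdot x\,y'(x)$ lie in $V_s$. By the product rule, $\det M(x,x)\cdot x\,\phi'(x)\in V_{e+s}$ for every $\phi\in V_e$. Apply this to the $p$th summand of $\theta$. The other factors of $\Pi$ contribute degree at most $sd$ at index $p$, and at most $h$ at every other index. ■

**Theorem 15** *For any two weighted grammars with $s$ nonterminals in total, let $m$ be the $j$th smallest length at which they disagree. Then*

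$$m\le s\,2^{s+1}\,j\,(2+\log k_m)^2.$$

*In particular, the number $k$ of disagreements of length at most $m$ satisfies $k(2+\log k)^2\ge m/(s2^{s+1})$.*

**Proof** Let $m_1<\dots<m_j=m$ be the first $j$ lengths of strings in $D$, and choose $c$ for $m$ by Lemma 8. Every monomial of $F_c$ of degree below $m-d$ has degree $m_i-d$ for some $i<j$. Therefore

$$G=\prod_{i<j}(\theta-m_i+d)\,F_c$$

is nonzero and has order exactly $m-d$.

Suppose a series $H$ satisfies $A=\Pi^tH\in U_{th}$. By Lemma 14,

$$\Pi^{t+2}\,\theta H=\Pi\cdot(\Pi\,\theta A)-t\,A\cdot(\Pi\,\theta\Pi)\in U_{(t+2)h},$$

and $\Pi^{t+2}H$ lies in the same space. Starting from $\Pi F_c\in U_h$ and applying this $j-1$ times gives $\Pi^{2j-1}G\in U_{(2j-1)h}$. Multiplication by $\Pi$ preserves order, so Lemma 13 gives

$$m-d\le(2j-1)\,s\,2^s(d+1)^2.$$

The first inequality follows because $d\le s2^s(d+1)^2$ and $d+1\le2+\log k_m$. The second follows because $j\le k$ and $k_m\le k$. ■

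**Example 2 (The Doubling Grammars)** Let $t\ge1$. The rules $A_0\to a$ and $A_{i+1}\to A_iA_i$ for $i<t$ generate the single string $a^{2^t}$ from $A_t$. Compared with a one-nonterminal grammar for the empty language, this gives a single disagreement of length $2^{s-2}$. So the exponential dependence on $s$ in Corollary 12 is necessary.

Now add a start symbol with rules $S\to A_tS$ and $S\to A_{t-1}A_{t-1}$. The grammar is still unambiguous, and the $j$th disagreement has length $j\,2^{s-3}$. So when $k_m=1$, Theorem 15 is tight up to a factor $O(s)$.

## 5. Learning Strategies

We now return to learning. Corollary 12 closes the gap between Definition 5 and Lemma 6.

### 5.1. Thin Augmentations

**Theorem 16** *Let $g$ be a budget with $g(n)=o(n)$. An indexed family of unambiguous context-free languages is $g$-recoverable if and only if it is $g$-MF Distinct.*

**Proof** Suppose the family is $g$-recoverable and $L-L'$ is $g$-thin. By Lemma 6, $L'-L$ is finite, and hence $g$-thin.

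Suppose the family is $g$-MF Distinct and $L-L'$ is $g$-thin. Then $L\triangle L'$ is $g$-thin, so it has $o(n)$ strings up to length $n$. By Corollary 12 it is finite, and Lemma 6 supplies the learner. ■

The learner uses only the budget and the membership test. It needs neither grammars for the languages nor an equivalence test. Example 1 showed that the theorem fails for every unbounded budget when two parse trees are allowed. The next two examples show that the bound on $g$ and the change to MF Distinctness are also needed.

**Example 3 (The Two Letter Family)** Let $g(n)=n$. The regular family $\{a^+,b^+\}$ is $g$-MF Distinct, since both differences are $g$-thin. But $a^+\cup b^+$ is a thin augmentation of both members, so the family is not $g$-recoverable. Replacing $a$ and $b$ by $a^q$ and $b^q$ gives the same failure with at most $n/q$ exceptions up to length $n$.

**Example 4 (The Lopsided Family)** Given an unbounded budget $g$, take $V_1$ and $V_2$ from Example 1. Let $L=0\,V_1$ and $L'=0\,\overline{V_2}\cup1^+$. Both are deterministic context-free, and both differences are infinite, so $\{L,L'\}$ meets Rowen's two conditions. However, $L-L'=0V$ is $g$-thin, so the family is not $g$-recoverable. This also shows that the lower bounds of Section 4 have no counterpart for one-sided differences.

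### 5.2. Thin Omissions

An *informant* for $X$ lists every string together with a label saying whether it belongs to $X$. With an informant, the exceptions may include omissions, and no distinctness condition is needed.

**Theorem 17** *Let $g$ be a budget with $g(n)=o(n)$, and let $\mathcal L$ be an indexed family of unambiguous context-free languages. There is a computable learner with the following property. Whenever $L\in\mathcal L$ and $X\triangle L$ is $g$-thin, it converges on every informant for $X$ to an index of a language finitely distinct from $L$.*

**Proof** Use the learner of Lemma 6, replacing $S-L_i$ by the set of observed strings that $L_i$ misclassifies. It converges to an $i$ for which $X\triangle L_i$ is $g$-thin. Then $L\triangle L_i$ is $g$-thin, and hence finite by Corollary 12. ■

This applies, for instance, to the family of all nonempty deterministic context-free languages. Examples 1 and 3 limit this theorem too, since in each of them one target is a thin augmentation of two rules that are not finitely distinct.

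### 5.3. Computing Finite Differences

Rowen builds telltale sets from the differences between finitely distinct languages. For unambiguous grammars, our bounds compute these differences whenever they are known in advance to be sparse.

**Theorem 18** *There is an algorithm that takes two unambiguous context-free grammars and an integer $q$, under the promise that they disagree on at most $(m+1)^q$ strings of each length $m$. It decides whether their languages are finitely distinct and, if so, lists the symmetric difference. In particular, equivalence is decidable under this promise.*

**Proof** Convert the grammars to unambiguous ones in Chomsky normal form, with $s$ nonterminals in total. Compute $m_0$ such that

$$m>3\cdot8^s\big(1+q\log(m+1)\big)\quad\text{for all }m>m_0.$$

By Theorem 11, the difference is finite exactly when it has no string longer than $m_0$.

Intersect both languages with the regular set of strings longer than $m_0$. This effectively gives unambiguous grammars in Chomsky normal form, with $s'$ nonterminals in total. If these disagree, Theorem 15 with $j=1$ gives a disagreement whose length satisfies

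$$m\le s'2^{s'+1}\big(2+q\log(m+1)\big)^2.$$

There is a computable upper bound on such $m$, so we can test every string up to that length. If no disagreement appears, the original difference is finite, and we list it by testing the strings of length at most $m_0$. ■

## 6. Discussion

For locating a rule up to a finite difference, Rowen's finite sets of exceptions can be replaced by any known sublinear budget, provided the rules are unambiguous context-free and MF Distinctness is measured against the same budget. The criterion extends neither to linear budgets nor to grammars with two parse trees per string.

### 6.1. Exceptions Inside the Grammar

Rowen observes that Strictly Local grammars can absorb short exceptions internally. Corollary 12 gives the cost of doing so in an unambiguous context-free grammar. Suppose $k$ additions and omissions are built in, one of them of length $m$. Then the old and new grammars, in Chomsky normal form, together need at least

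$$\frac13\log\frac{m}{3(1+\log k)}$$

nonterminals. For ambiguous grammars, Example 1 rules out any computable lower bound that tends to infinity with $m$, even when $k=2$.

### 6.2. Stochastic Grammars

Theorems 11 and 15 hold for arbitrary weights. They therefore also apply to the strings on which two probabilistic grammars in Chomsky normal form assign different probabilities, whether or not the grammars are ambiguous. The pair in Example 1 escapes them because membership ignores the number of parse trees.

### 6.3. Remaining Questions

We have not shown that alternative (a) of Theorem 11 holds for every infinite difference. A counterexample would need exponentially many strings at each length where it has any. We also do not know whether the factor $1+\log k$ can be removed from Corollary 12, which would bound every finite difference in terms of grammar size alone. Finally, we have excluded growth strictly between bounded and linear. It remains to determine whether the difference of two unambiguous languages can grow faster than every polynomial but slower than every exponential.

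## References

V. Arvind, Pushkar S. Joglekar, Partha Mukhopadhyay, and S. Raja. Randomized polynomial time identity testing for noncommutative circuits. In *Symposium on Theory of Computing*, 2017.

Nikhil Balaji, Lorenzo Clemente, Klara Nosan, Mahsa Shirmohammadi, and James Worrell. Multiplicity problems on algebraic series and context-free grammars. In *Symposium on Logic in Computer Science*, 2023. arXiv:2304.14145.

Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28(2):125–155, 1975.

John Case and Christopher Lynes. Machine inductive inference and language identification. In *International Colloquium on Automata, Languages, and Programming*, pages 107–115. Springer, 1982.

Noam Chomsky and Marcel-Paul Schützenberger. The algebraic theory of context-free languages. In *Computer Programming and Formal Systems*, pages 118–161. North-Holland, 1963.

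E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Juris Hartmanis. Context-free languages and Turing machine computations. In *Proceedings of Symposia in Applied Mathematics*, volume 19, pages 42–51. American Mathematical Society, 1967.

Joos Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24(3):239–277, 1983.

Serge Lang. *Algebra*, revised third edition. Springer, 2002.

Daniel N. Osherson and Scott Weinstein. Criteria of language learning. *Information and Control*, 52(2):123–138, 1982.

Jacob Rowen. Learnability of grammars with arbitrary finite exceptions. Stony Brook University.

Géraud Sénizergues. L(A)=L(B)? Decidability results from complete formal systems. *Theoretical Computer Science*, 251(1–2):1–166, 2001.

Richard P. Stanley. *Enumerative Combinatorics*, volume 2. Cambridge University Press, 1999.
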